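\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\sr}{\mathsf{r}}
\newcommand{\red}{\mathsf{red}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Li}{\mathcal{L}_\infty}
\DeclareMathOperator{\He}{He}

\title{A Subspace Framework of Order $2+\sqrt5$ for $\Li$ Model Reduction\\ at Nondegenerate Nonsmooth Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
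\maketitle

\begin{abstract}
We study the approximation of a descriptor system by a system of prescribed order $\sr$ in the $\Li$ norm. Mengi proposed an interpolatory subspace framework for this problem, proved quadratic convergence under smoothness assumptions, and left the nonsmooth case open. We show that the framework can stall arbitrarily close to a nonsmooth minimizer, and we repair it by interpolating at all high peaks of the error. We assume that the small problems are solved exactly over a compact semialgebraic set in which the optimal transfer function is unique, that the norm of the optimal error varies with the frequency, and that the interpolants are uniformly bounded near the imaginary axis. A minimal residual projection guarantees the last condition for every system with an invertible descriptor matrix and no imaginary eigenvalue. The convergence is then R-superlinear. At a nondegenerate minimizer, which may have several active frequencies and multiple singular values, the joint error of the reduced system and the interpolation points decays cubically in each step and with R-order at least $2+\sqrt5$. For almost every single-input-single-output system of order at least $8\sr+13$, all local minimizers of degree exactly $\sr$ are nondegenerate and nonsmooth. Near an explicit such minimizer, no method that uses only Hermite samples of the transfer function on the imaginary axis has a higher worst-case order per sample.
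\end{abstract}

\section{Introduction}\label{sec:intro}
Model order reduction replaces a large linear system by a small one with a similar input-output behavior. We consider systems
\begin{equation}\label{eq:sys}
Ex'(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t)
\end{equation}
with $E,A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $C\in\R^{p\times n}$, $D\in\R^{p\times m}$, and transfer function $H=C(sE-A)^{-1}B+D$. We assume that $E$ is invertible and that $sE-A$ has no imaginary eigenvalue. For a system of index one, an invertible $E$ is obtained by eliminating the algebraic variables.

To treat the infinite frequency like any other, we put
\[
s=\ii\tan(\theta/2),\qquad \zeta=\frac{1-s}{1+s}=e^{-\ii\theta},
\]
and regard transfer functions as functions of $\theta$. For $0<a\le1$, let $\cA_a$ be the real Banach space of bounded, holomorphic, $2\pi$-periodic $p\times m$ matrix functions $Z$ on the strip $|\Im\theta|<a$ that satisfy $Z(-\theta)=\overline{Z(\theta)}$ for real $\theta$. Its norm $\|Z\|_{[a]}$ is the supremum of the spectral norm $\|Z(\theta)\|$ over the strip. The function $H$ belongs to $\cA:=\bigcup_a\cA_a$. The $\Li$ norm of $Z\in\cA$ is
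\[
\|Z\|_\infty=\max_{0\le\theta\le\pi}\|Z(\theta)\|.
\]
A point of $[0,\pi]$ is an \emph{active frequency} of $Z$ if it attains this maximum. It is a \emph{peak} of $Z$ if it is a strict local maximizer of $\|Z(\theta)\|$.

Given an order $\sr\ge1$, the $\Li$ model reduction problem is to minimize
\begin{equation}\label{eq:obj}
\cF(G):=\|H-G\|_\infty
\end{equation}
over transfer functions $G$ of order $\sr$. The problem is nonconvex, so we minimize over a \emph{search set} $\cG$. By this we mean the set of transfer functions of a compact semialgebraic set of real realizations $(A^\red,E^\red,B^\red,C^\red,D^\red)$ of order $\sr$, each with invertible $E^\red$ and no imaginary eigenvalue. The main example is a small closed neighborhood of a local minimizer. The objective is typically not differentiable at $G$ if $H-G$ has several active frequencies, or a multiple largest singular value at one of them.

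\subsection{Literature and Contributions}
Mengi \cite{Men} replaces $H$ in \eqref{eq:obj} by a Petrov--Galerkin approximation of small order and minimizes the resulting objective. The approximation is then made to match $H$ and its first three derivatives at a frequency where the true error is largest. The theorem in Section 5 of the arXiv version of \cite{Men} gives quadratic convergence. It assumes a single active frequency, a simple singular value, an invertible Hessian, and uniformly bounded third derivatives of the small objectives. The minimizers examined in that paper are nonsmooth, and its conclusion asks for the order of convergence in this case.

Related subspace frameworks converge superlinearly for $\mathcal H_\infty$-norm minimization under smoothness assumptions \cite{ABMV}, and quadratically at kinks of a largest eigenvalue that depends on one parameter \cite{KM}. Kressner, Lu and Vandereycken \cite{KLV} exploit all past interpolation points to obtain the order $1+\sqrt2$ for a univariate eigenvalue problem. Our use of past points follows theirs. The number $2+\sqrt5$ is the limiting order of smooth univariate search by interpolation with three derivatives \cite{Tam}. Treating all peaks at once is the idea of the second Remez algorithm and of local reduction in semi-infinite programming \cite{HK}. Seidel and K\"ufer \cite{SK} prove quadratic convergence of an adaptive discretization method with one active index per constraint, and observe that several active indices call for more than one new point.

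Our contributions are as follows.
\begin{enumerate}
\item The Hessian hypothesis of \cite{Men} cannot be met, and the conclusion does not carry over to nonsmooth minimizers for the unchanged algorithm (Proposition~\ref{prop:stall}). We therefore interpolate at all high peaks of the small error function. This requires no large-scale $\Li$-norm computation.
\item Our main result is Theorem~\ref{thm:main}. Suppose that the minimizer in $\cG$ is unique, its error has nonconstant norm, the small problems are solved exactly over $\cG$, and the interpolants are uniformly bounded on a strip. Then the convergence is R-superlinear. With quadratic growth and quadratic peaks, it is quadratic in each step and of R-order at least $3$. If a transversality condition also holds, or if the growth is linear, it is cubic in each step and of R-order at least $2+\sqrt5\approx4.24$. The one-step bounds concern the joint error of the reduced system and the interpolation points.
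\item The bound on the interpolants holds automatically if the Petrov--Galerkin projection is replaced by a minimal residual projection onto the same subspaces (Proposition~\ref{prop:minres}).
\item For almost every single-input-single-output (SISO) system with $n\ge8\sr+13$, the conditions on the minimizer that give the order $2+\sqrt5$ hold at every local minimizer of degree exactly $\sr$ (Theorem~\ref{thm:generic}).
\item For each $\sr$, on a neighborhood of an explicit SISO system, the resulting worst-case order per sample is optimal among methods that see only Hermite samples of $H$ on the imaginary axis (Theorem~\ref{thm:opt}).
\end{enumerate}

\subsection{Outline}
Section~\ref{sec:single} explains why one maximizer per iteration is not enough. Section~\ref{sec:frame} describes the modified framework, and Section~\ref{sec:int} bounds its interpolation error. The convergence theorem is proved in Section~\ref{sec:conv}. Sections~\ref{sec:gen} and~\ref{sec:opt} concern the genericity of its hypotheses and the optimality of its order.

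We write $x\lesssim x'$ or $x=O(x')$ if $|x|$ is at most a constant times $x'$. The letter $c$ denotes a positive constant that may change from line to line.

\section{Use of a Single Maximizer at Every Iteration}\label{sec:single}
At iteration $r$, the framework of \cite{Men} takes a minimizer $G_r$ of $\|H_r-G\|_\infty$, where $H_r$ is the current approximation of $H$. For $r=0$ it takes a supplied guess instead. It then finds a finite frequency $\omega_r$ at which the norm of $H-G_r$ is largest. The real and imaginary parts of $(sE-A)^{-1}B$ and its derivative at $\ii\omega_r$ are added to the right subspace, and those of $C(sE-A)^{-1}$ to the left subspace. Projection, with $D$ unchanged, gives $H_{r+1}$. A refinement step adds further frequencies for as long as $\omega_r$ fails to maximize the norm of $H_{r+1}-G_r$.

The convergence theorem of \cite{Men} requires the Hessian with respect to the entries of the realization to be invertible at the minimizer. However, multiplying $A^\red,E^\red,B^\red$ by a common nonzero scalar does not change the transfer function. A smooth minimizer thus lies on a segment of critical points, and its Hessian annihilates $(A^\red,E^\red,B^\red,0,0)$. We avoid this redundancy by measuring distances between transfer functions. Nonsmoothness is a more serious obstacle, as we now show.

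Let $m=p=1$ and $d:=2\sr+1$. A proper real rational function of degree exactly $\sr$ has the form $G^y=P(s)/Q(s)$, with $Q$ monic of degree $\sr$ and coprime to $P$. Here $y\in\R^d$ lists the coefficients, and we take $Q$ without imaginary roots. By coprimality, the derivative $\xi\mapsto\dot G[\xi]$ of $y\mapsto G^y$ is a bijection onto $\{R(s)/Q(s)^2:\deg R\le2\sr\}$. In the variable $\zeta$, these tangent vectors are the real polynomials of degree at most $2\sr$, divided by a fixed real polynomial without zeros on the unit circle. This has the following consequence.
\begin{quote}
(T) A nonzero tangent vector has at most $2\sr$ zeros on $|\zeta|=1$. Any conjugate symmetric data on a conjugation invariant set of at most $2\sr+1$ points of this circle are interpolated by a tangent vector.
\end{quote}
Put $\phi(\theta,y):=\frac12|H(\theta)-G^y(\theta)|^2$. The active frequencies $\theta_k$ of $H-G^y$ satisfy, for some $g$,
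\begin{equation}\label{eq:level}
\phi(\theta_k,y)=g\quad\text{for all }k,\qquad
\phi_\theta(\theta_k,y)=0\quad\text{if }0<\theta_k<\pi.
\end{equation}

\begin{lemma}\label{lem:ex}
Let $H^\circ:=\zeta^\sr+(\zeta^d+\zeta^{3d})/2$. There are an open ball $\cB\subset\cA_1$ about $H^\circ$, a search set $\cG^\circ$ given by a closed ball in the coordinates $y$ about $\zeta^\sr$, and $c>0$ such that the following hold for all $H\in\cB$.
\begin{enumerate}
\item[\bf(i)] For $G^y\in\cG^\circ$, the function $H-G^y$ has exactly $d+1$ peaks of at least half the maximal height. They lie at $0$, at $\pi$, and near $k\pi/d$ for $0<k<d$. On fixed intervals around them, $\phi_{\theta\theta}\le-c$.
\item[\bf(ii)] There is $G_*\in\cG^\circ$ with $\cF(G)-\cF(G_*)\ge c\|G-G_*\|_\infty$ for all $G\in\cG^\circ$. All of its $d+1$ peaks $\theta_0<\dots<\theta_d$ are active.
\item[\bf(iii)] The corresponding vector $(y,g,\theta_1,\dots,\theta_{d-1})$ is a nonsingular solution of \eqref{eq:level} and depends smoothly on $H$. If $H-H^\circ$ has a double zero at every $k\pi/d$, then $G_*=\zeta^\sr$ and $\theta_k=k\pi/d$.
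\end{enumerate}
\end{lemma}

\begin{proof}
We have $H^\circ-\zeta^\sr=\zeta^{2d}\cos d\theta$, which equals $(-1)^k$ at its peaks $k\pi/d$. Its modulus has a negative second derivative wherever it is at least $1/3$. This persists under small $C^2$ perturbations, and symmetry keeps the outer peaks at $0$ and $\pi$. This proves (i).

The tangent vectors at $\zeta^\sr$ are the real polynomials in $\zeta$ of degree less than $d$. In the monomial basis, the gradients $\phi_y$ at the peaks are
\[
-(-1)^k\big(\cos(jk\pi/d)\big)_{j=0}^{d-1},\qquad k=0,\dots,d.
\]
Any $d$ of them are independent, since a nonzero cosine polynomial of degree less than $d$ has fewer than $d$ zeros in $[0,\pi]$. Their sum, with the first and last terms halved, is zero. Hence they are the vertices of a simplex that contains the origin in its interior.

The Jacobian of \eqref{eq:level} is block triangular. One diagonal block has the rows $(\phi_y(\theta_k,y),-1)$, and the other is diagonal with entries $\phi_{\theta\theta}(\theta_k,y)$. Both are invertible. The implicit function theorem gives a locally unique solution, which has the properties in (iii). By (i), its $\theta_k$ are the active frequencies. The origin stays uniformly inside the simplex, so $\max_k\phi(\theta_k,y')\ge g+c|y'-y|$ for $y'$ in a fixed small ball. This proves (ii).
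\end{proof}

\begin{proposition}\label{prop:stall}
For $\sr=1$ there is an asymptotically stable system with $H\in\cB$ that has the following property. For every $\epsilon>0$, the framework of \cite{Men}, with minimization over $\cG^\circ$, can be initialized so that $H_1\in\cB$ and
\[
0<\|G_1-G_*\|_\infty<\epsilon,\qquad \|G_0-G_1\|_\infty\le\epsilon\|G_1-G_*\|_\infty.
\]
Moreover, $G_r=G_1$ for all $r\ge1$, although $\cF$ has a negative directional derivative at $G_1$.
\end{proposition}

\begin{proof}
Let $\widehat H:=H^\circ+b\,\zeta^2(1-\zeta^6)^2$, which has degree $14$. Choose a real polynomial $L$ in $\zeta$ with zeros of order at least four at $\theta=0,\pi/3,\pi/2,2\pi/3,\pi$, and with $L^{(4)}(k\pi/3)=-(-1)^k$ for $k=1,2$. Fix $b>0$ so small that $\widehat H$ and $H:=\widehat H+bL$ lie in $\cB$. Realize $H$ minimally with $E=I$. Its only pole is $s=-1$, and $G_*=\zeta$ by Lemma~\ref{lem:ex}(iii).

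Let $H^u$ be the Petrov--Galerkin approximation for the frequencies $\theta=0$, $\pi/2$, and $z_k:=k\pi/3+u$ for $k=1,2$. We claim that $H^0=\widehat H$. The complexified subspaces are spanned by the $14$ vectors $(\sigma I-A)^{-j}B$ and $C(\sigma I-A)^{-j}$, respectively, where $j=1,2$ and $\sigma$ runs through seven points of the imaginary axis. By partial fractions, the projected matrices in these bases depend only on $H-D$ and its first three derivatives at these points, as in the Loewner framework \cite{MA}. They are therefore the same for $H$ and for a minimal realization of $\widehat H$. For the latter, both sets of $14$ vectors are bases of the state space, by controllability and observability. This proves the claim. By continuity of the projected matrices, $H^u\to\widehat H$ in $\cA_1$ as $u\to0$.

For small $u\ne0$, let $G_1$ be the minimizer for $H^u$. Then $G_1\to G_*$ as $u\to0$. Near $k\pi/3$, $k=1,2$, write $H-H^u=(\theta-z_k)^4\psi_u(\theta)$. The function $\psi_u$ depends continuously on $u$, and $\psi_0(k\pi/3)=-b(-1)^k/24$. Hence, on a fixed neighborhood of $k\pi/3$ and for small $u$,
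\begin{equation}\label{eq:over}
|H(\theta)-G_1(\theta)|\le|H^u(\theta)-G_1(\theta)|,\quad\text{with equality only at }\theta=z_k.
\end{equation}
The solution of \eqref{eq:level} for $H$ solves the equations for $H^u$ up to $O(|u|^3)$. Thus the inner peaks of $H^u-G_1$ lie at $k\pi/3+O(|u|^3)$, and differ from $z_k$. By \eqref{eq:over}, the inner peaks of $H-G_1$ are strictly lower than $\|H^u-G_1\|_\infty$. Since $H=H^u$ at $0$ and $\pi$, these two points are the only active frequencies of $H-G_1$. By (T), there is a direction that decreases the error at both to first order. In particular, $G_1\ne G_*$.

The four gradients of the peak heights of $H^u-G$ at $G_1$ are affinely independent. We can therefore choose $G_0$ arbitrarily close to $G_1$ so that $0$ is the only active frequency of $H^u-G_0$, and hence also of $H-G_0$. Start with this $G_0$ and the subspaces for $\pi/2,z_1,z_2$. Then $\omega_0=0$, $H_1=H^u$, no refinement takes place, and the next iterate is $G_1$. From then on, the only finite maximizing frequency is $0$. It adds nothing to the subspaces and it is active for $H^u-G_1$, so nothing changes.
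\end{proof}

\section{A Subspace Framework}\label{sec:frame}
In Proposition~\ref{prop:stall}, progress is blocked by peaks that the approximation overestimates. These are never selected for interpolation. Algorithm~\ref{alg} selects every high peak of the small error function.

\begin{algorithm}[h]
\caption{Subspace framework with interpolation at all high peaks}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A search set $\cG$, a threshold $\tau\in(0,1)$, and a finite list $Z_0$ of nodes in $[0,\pi]$.
\FOR{$r=0,1,\dots$}
\STATE Form an approximation $H_r$ that interpolates $H$ at the nodes in $Z_r$.
\STATE $G_r\gets$ a minimizer of $\|H_r-G\|_\infty$ over $G\in\cG$.
\STATE $\Theta_r\gets$ the peaks of $H_r-G_r$ of height at least $\tau\|H_r-G_r\|_\infty$ (any one point if there is none).
\STATE $Z_{r+1}\gets Z_r$ with $\Theta_r$ appended.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The \emph{exact-peak variant} uses $H-G_r$ instead of $H_r-G_r$ in line 4. Sections~\ref{sec:int} and~\ref{sec:conv} cover both versions. They also allow any further nodes to be appended in line 5, such as those chosen in \cite{Men}. A node may occur several times, in which case the order of interpolation is raised. All we need to know about line 2 is the following.

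\begin{assumption}\label{ass:sur}
There are $a\in(0,1]$ and $\mu>0$ such that $H,H_r\in\cA_a$ and $\|H_r-H\|_{[a]}\le\mu$ for all $r$. At a node that occurs $\ell$ times in $Z_r$, the function $H_r-H$ has a zero of order at least $4\ell$.
\end{assumption}

For the system \eqref{eq:sys}, put $M(\theta):=(1-\zeta)E-(1+\zeta)A$. This matrix is invertible for all real $\theta$, and $H=D+(1+\zeta)CM^{-1}B$. Let $\mathcal V_r$ be spanned by the real and imaginary parts of the columns of the first $2\ell$ Taylor coefficients of $M^{-1}B$, taken at each node of multiplicity $\ell$. Define $\mathcal W_r$ in the same way from the rows of $CM^{-1}$. For simple nodes different from $\pi$, these are the subspaces of \cite{Men}.

The Petrov--Galerkin approximation on these subspaces has the required zeros if the projected matrix $M$ is invertible at the nodes \cite{BG}. For this approximation, the bound in Assumption~\ref{ass:sur} is a hypothesis, as is the bound on third derivatives in \cite{Men}. The next construction removes it.

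\subsection{Minimal Residual Projection}
We combine two standard devices, the minimal residual projection (see \cite{BN}) and the primal-dual output correction (see \cite{ZBN}). For real $\theta$, let $X_r(\theta)$ be the least squares solution of $MX=B$ with columns in the complex span of $\mathcal V_r$. Let $Y_r(\theta)$ be the least squares solution of $YM=C$ with rows in the complex span of $\mathcal W_r$. Put
\begin{equation}\label{eq:minres}
H_r:=D+(1+\zeta)\,(CX_r+Y_rB-Y_rMX_r).
\end{equation}
This is a rational function of $\zeta$. Since $M$ is affine in $\zeta$, it is determined by matrices whose sizes involve only $m$, $p$ and the dimensions of the subspaces. We do not need $m=p$.

\begin{proposition}\label{prop:minres}
Let $\kappa:=\max_{\theta\in\R}\|M(\theta)^{-1}\|$, and let $a\in(0,1]$ satisfy $(e^a-1)\kappa\|A+E\|\le1/4$. For any lists of nodes, the functions \eqref{eq:minres} satisfy Assumption~\ref{ass:sur} with $\mu=134\,\kappa\|B\|\|C\|$.
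\end{proposition}

\begin{proof}
Direct multiplication gives
\begin{equation}\label{eq:resid}
H-H_r=(1+\zeta)\,(C-Y_rM)\,M^{-1}\,(B-MX_r).
\end{equation}
At a node $z$ of multiplicity $\ell$, the Taylor polynomial of $M^{-1}B$ of degree $2\ell-1$ is a competitor in the least squares problem. Thus $B-MX_r=O(|\theta-z|^{2\ell})$, and likewise for $C-Y_rM$. This gives the zero of order $4\ell$.

Let the columns of $V$ be a real basis of $\mathcal V_r$, and let $M^\sharp(\theta):=M(\bar\theta)^*$. Then
\[
X_r=V(V^TM^\sharp MV)^{-1}V^TM^\sharp B,
\]
and this expression is holomorphic wherever the inverse exists. Fix $\theta$ with $|\Im\theta|<a$, and put $M_0:=M(\Re\theta)$. By the choice of $a$,
\[
M=(I+K_1)M_0,\qquad M^\sharp=M_0^*(I+K_2),\qquad\|K_1\|,\|K_2\|\le1/4.
\]
Write $M_0V=QT$ with $Q^*Q=I$ and $T$ invertible. Then $V^TM^\sharp MV=T^*ST$, where $S:=Q^*(I+K_2)(I+K_1)Q$ satisfies $\|S-I\|\le9/16$. Hence the inverse exists, and
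\[
\|MX_r\|=\|(I+K_1)QS^{-1}Q^*(I+K_2)B\|\le\tfrac{25}{7}\|B\|.
\]
Therefore $\|B-MX_r\|\le5\|B\|$ on the strip. By transposition, $\|C-Y_rM\|\le5\|C\|$. Insert these bounds, $\|M^{-1}\|\le4\kappa/3$ and $|1+\zeta|\le4$ in \eqref{eq:resid}.
\end{proof}

\section{Interpolation Properties of the Subspace Framework}\label{sec:int}
In this section and the next, $H$ need not be rational. We write $\Delta_r:=H_r-H$ and $\delta_r:=\|\Delta_r\|_{[a/2]}$.

\begin{lemma}\label{lem:int}
Suppose Assumption~\ref{ass:sur} holds.
\begin{enumerate}
\item[\bf(i)] There is $\varkappa<1$, depending only on $a$, such that $\delta_r\le\mu\varkappa^r$. Consequently, $\cF(G_r)-\min_\cG\cF\le2\mu\varkappa^r$.
\item[\bf(ii)] For every sublist $Z$ of $Z_r$ and every $\theta$ with $|\Im\theta|<a/2$,
\[
\|\Delta_r(\theta)\|\le\delta_r\prod_{z\in Z}\big(2|\theta-z|/a\big)^4.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
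For real $z$, the function $b_{a,z}(\theta):=\tanh(\pi(\theta-z)/(4a))$ maps the strip $|\Im\theta|<a$ conformally onto the unit disk and vanishes at $z$. By the Schwarz lemma, dividing a bounded holomorphic function that vanishes at $z$ by $b_{a,z}$ does not increase its supremum. Applying this repeatedly to $u^*\Delta_rv$ for unit vectors $u,v$ gives
\[
\|\Delta_r(\theta)\|\le\mu\prod_{z\in Z_r}|b_{a,z}(\theta)|^4.
\]
By compactness, each factor is at most some $\varkappa<1$ for $|\Re\theta|\le\pi$, $|\Im\theta|\le a/2$ and $z\in[0,\pi]$. Since $Z_r$ has at least $r$ entries, $\delta_r\le\mu\varkappa^r$. The full and small objectives differ by at most $\delta_r$, which completes the proof of (i). For (ii), repeat the argument on the strip $|\Im\theta|<a/2$. There $|b_{a/2,z}(\theta)|\le2|\theta-z|/a$, again by the Schwarz lemma.
\end{proof}

We also need a Bernstein inequality on the search set:
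\begin{equation}\label{eq:bern}
\|G'-\widetilde G'\|_\infty\lesssim\|G-\widetilde G\|_\infty\qquad(G,\widetilde G\in\cG).
\end{equation}
Indeed, by Cramer's rule, $G-\widetilde G$ is a matrix polynomial in $\zeta$ of degree at most $2\sr$, divided by a scalar polynomial. By compactness, the denominator has uniformly bounded coefficients and is uniformly bounded away from zero on $|\zeta|=1$. The inequality follows because all norms on the space of numerators are equivalent.

\section{A Convergence Result of Order $2+\sqrt5$ Regarding Algorithm~\ref{alg}}\label{sec:conv}
Throughout this section we keep the following assumption.

\begin{assumption}\label{ass:min}
Exactly one transfer function $G_*$ minimizes $\cF$ over $\cG$. For $\cE:=H-G_*$, the norm $\|\cE(\theta)\|$ is not constant on $\R$.
\end{assumption}

Put $\gamma:=\cF(G_*)$. We attach two exponents $q$ and $\nu$ to the minimizer.

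The functions $\cF(G)-\gamma$ and $\|G-G_*\|_\infty$ are continuous and subanalytic on the compact set of realizations, since they are maxima of analytic functions over compact sets of frequencies and unit vectors. They have the same zeros. For two such functions, the {\L}ojasiewicz inequality \cite[Theorem 6.4]{BM} provides $c>0$ and $q\ge1$ with
\begin{equation}\label{eq:growth}
\cF(G)-\gamma\ge c\,\|G-G_*\|_\infty^q\qquad(G\in\cG).
\end{equation}
The inequality remains valid for any larger $q$ and a suitable $c$.

Next, if $Z\in\cA$ has norm $\ell$ at infinitely many points of a bounded interval, then the real analytic function $\det(\ell^2I-Z^*Z)$ vanishes identically. In that case
\begin{equation}\label{eq:flat}
\|Z(\theta)\|\ge\ell\quad\text{for all }\theta\in\R.
\end{equation}
Hence $\cE$ has finitely many active frequencies $\theta_1,\dots,\theta_K$. By Rellich's theorem \cite[Section II.6]{Kato}, near $\theta_k$ we can write $\cE^*\cE=T\Lambda T^*$, with $T$ unitary, $\Lambda=\operatorname{diag}(\lambda_i)$, and both real analytic. We call $\lambda_i$ a \emph{top branch} if $\lambda_i(\theta_k)=\gamma^2$. A top branch is nonconstant and has a maximum at $\theta_k$. Let $\nu$ be the largest order of the zero of $\lambda_i'$ at $\theta_k$, over all $k$ and all top branches. Thus $\nu=1$ means that the peaks are quadratic, that is, $\|\cE(\theta)\|\le\gamma-c(\theta-\theta_k)^2$ near each $\theta_k$.

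Let the columns of $V_k$ be an orthonormal basis of the right singular subspace of $\cE(\theta_k)$ for $\gamma$, chosen real if $\theta_k\in\{0,\pi\}$. Put $U_k:=\cE(\theta_k)V_k/\gamma$, and let $\He$ denote the Hermitian part of a matrix.

\begin{definition}\label{def:nondeg}
The minimizer $G_*$ is \emph{nondegenerate} if $\nu=1$ and one of the following holds.
\begin{enumerate}
\item[\bf(a)] Inequality \eqref{eq:growth} holds with $q=1$.
\item[\bf(b)] Inequality \eqref{eq:growth} holds with $q=2$. A neighborhood of $G_*$ in $\cG$ has a parametrization $G^y(\theta)$, real analytic in $(y,\theta)$ for $y$ near $0$ in a Euclidean space, with $G^0=G_*$ and $|y|\lesssim\|G^y-G_*\|_\infty$. With $\dot G$ denoting its derivative at $y=0$, the real linear map
\[
(y,\alpha)\mapsto\big(\He(U_k^*\,\dot G[y](\theta_k)\,V_k)+\alpha I\big)_{k=1}^K
\]
is onto the tuples of Hermitian matrices (real symmetric where $\theta_k\in\{0,\pi\}$).
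\end{enumerate}
\end{definition}

The last requirement is the transversality condition of eigenvalue optimization \cite{SF}. For simple singular values it says that the gradients of the peak heights are affinely independent. We require neither simple singular values nor strict complementarity.

The first lemma shows how far a perturbation can move the peaks, even when it splits them.

\begin{lemma}\label{lem:peak}
There are disjoint closed intervals $I_k$ centered at $\theta_k$ such that the following holds for all $P\in\cA$ with $\|P\|_\infty$ small enough. The active frequencies of $\cE+P$ lie in $\bigcup_kI_k$. Every maximizer $\theta$ of $\|\cE+P\|$ over $I_k$ is a strict local maximizer on $\R$, and
\[
|\theta-\theta_k|^\nu\lesssim\|P(\theta)\|+\|P'(\theta)\|.
\]
\end{lemma}

\begin{proof}
Choose the $I_k$ of equal length, contained in $(0,\pi)$ unless $\theta_k\in\{0,\pi\}$. Take them so short that on $I_k$ the top branches satisfy
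\begin{equation}\label{eq:branch}
-\operatorname{sign}(\theta-\theta_k)\,\lambda_i'(\theta)\ge c|\theta-\theta_k|^\nu,
\end{equation}
and the other branches are at most $\gamma^2-c$. At the endpoints of these intervals and on the rest of $[0,\pi]$, the norm $\|\cE\|$ is bounded away from $\gamma$. For small $P$, this locates the active frequencies and shows that the maximum over $I_k$ exceeds the values at its endpoints. By \eqref{eq:flat}, the maximizers are finite in number, and hence strict.

Write $T^*(\cE+P)^*(\cE+P)T=\Lambda+R$. At the maximizer $\theta$, both $R$ and $R'$ are $O(\chi)$, where $\chi:=\|P(\theta)\|+\|P'(\theta)\|$. Let $w$ be a unit eigenvector for the largest eigenvalue $\lambda$ of $(\Lambda+R)(\theta)$. The function $w^*(\Lambda+R)w$ lies below the largest eigenvalue and touches it at $\theta$. It therefore has a local maximum there, so
\[
\sum_i|w_i|^2\lambda_i'(\theta)=-w^*R'(\theta)w=O(\chi).
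\]
If $\lambda_i$ is not a top branch, the equation $(\lambda-\lambda_i(\theta))w_i=(R(\theta)w)_i$ gives $w_i=O(\|P(\theta)\|)$. The top branches thus carry at least half of the weight in the sum, and their contribution is $O(\chi)$. By \eqref{eq:branch} they cannot cancel, and the bound follows.
\end{proof}

The second lemma bounds the displacement of the minimizer by the size of the perturbation near the active frequencies. The distinction between its parts (ii) and (iii) parallels that between H\"older and Lipschitz stability in optimization \cite{BS}.

Let $\Delta\in\cA$, let $\widetilde G$ minimize $\|H+\Delta-G\|_\infty$ over $\cG$, and put $e:=\|\widetilde G-G_*\|_\infty$. Let $t$ be the largest distance $|\theta-\theta_k|$, over all $k$ and all maximizers $\theta$ over $I_k$ of any of the three functions
\[
\|H+\Delta-\widetilde G\|,\qquad\|H-\widetilde G\|,\qquad\|H+\Delta-G_*\|.
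\]
For $j=0,1$, let $\eta_j(u)$ be the maximum of $\|\Delta^{(j)}(\theta)\|$ over the real $\theta$ within distance $u$ of some $\theta_k$. Write $\eta_j:=\eta_j(0)$ and $\eta:=\eta_0+\eta_1$.

\begin{lemma}\label{lem:pert}
If $\delta:=\max_{0\le j\le2}\|\Delta^{(j)}\|_\infty$ is small enough, then the following hold with constants independent of $\Delta$.
\begin{enumerate}
\item[\bf(i)] $e^q\lesssim\eta_0(t)$ and $t^\nu\lesssim e+\eta_0(t)+\eta_1(t)$.
\item[\bf(ii)] If $\nu=1$ and $q=2$, then $e+t\lesssim\eta_0^{1/2}+\eta_1$.
\item[\bf(iii)] If $G_*$ is nondegenerate, then $e+t\lesssim\eta_0+\eta_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:growth}, $ce^q\le2\delta$. Hence Lemma~\ref{lem:peak} applies to all three functions, and with \eqref{eq:bern} it gives the bound on $t$. Evaluating at an active frequency of $H-\widetilde G$, and then at one of $H+\Delta-G_*$, we obtain
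\[
\cF(\widetilde G)\le\|H+\Delta-\widetilde G\|_\infty+\eta_0(t)\le\|H+\Delta-G_*\|_\infty+\eta_0(t)\le\gamma+2\eta_0(t).
\]
Now \eqref{eq:growth} gives the bound on $e$.

(ii) Taylor's theorem gives $\eta_1(t)\le\eta_1+\delta t$ and $\eta_0(t)\le\eta_0+\eta_1t+\delta t^2$. For $\nu=1$ and small $\delta$, part (i) therefore yields
\begin{equation}\label{eq:nu1}
t\lesssim e+\eta,\qquad e^q\lesssim\eta_0+\eta^2+\eta e+\delta e^2.
\end{equation}
For $q=2$ it follows that $e^2\lesssim\eta_0+\eta^2$, which proves (ii).

(iii) By \eqref{eq:nu1} it suffices to show $e\lesssim\eta$. In case (a) this follows from \eqref{eq:nu1} itself. In case (b) we show that, to leading order, the perturbation translates the objective and adds a constant to it. By transversality there are $y_0$ and $\alpha$, both $O(\eta)$, such that
\begin{equation}\label{eq:shift}
\He(U_k^*N_kV_k)=\alpha I,\qquad N_k:=\Delta(\theta_k)+\dot G[y_0](\theta_k),\qquad k=1,\dots,K.
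\end{equation}
For small $y$, put $u:=|y|+\eta$ and
\[
Z:=H-G^{y+y_0},\qquad\widetilde Z:=H+\Delta-G^y.
\]
By Lemma~\ref{lem:peak}, a maximizer $\theta$ of $\|Z\|$ or $\|\widetilde Z\|$ over $I_k$ satisfies $|\theta-\theta_k|\lesssim u+\delta|\theta-\theta_k|$, and thus $|\theta-\theta_k|\lesssim u$. At any such $\theta$, both $Z(\theta)$ and $\widetilde Z(\theta)$ equal $\cE(\theta_k)+O(u)$, and
\[
\widetilde Z(\theta)-Z(\theta)=N_k+O(\eta u+\delta u^2).
\]

Let $(v_1,v_2)$ be a pair of unit left and right singular vectors for the largest singular value of $Z(\theta)$ or $\widetilde Z(\theta)$. The Hermitian matrix $\left[\begin{smallmatrix}0&\cE(\theta_k)\\\cE(\theta_k)^*&0\end{smallmatrix}\right]$ has the largest eigenvalue $\gamma$, with eigenvectors $(U_kw,V_kw)$. There is a gap between $\gamma$ and its other eigenvalues. Hence $(v_1,v_2)=(U_kw,V_kw)+O(u)$ for some unit vector $w$. Since $N_k=O(\eta)$, equation \eqref{eq:shift} gives
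\[
\Re\big(v_1^*(\widetilde Z(\theta)-Z(\theta))v_2\big)=\alpha+O(\eta u+\delta u^2).
\]
The singular vectors of $Z$ at one of its active frequencies now bound $\|\widetilde Z\|_\infty-\|Z\|_\infty$ from below. Those of $\widetilde Z$ bound it from above. We conclude that
\begin{equation}\label{eq:translate}
\|H+\Delta-G^y\|_\infty=\cF(G^{y+y_0})+\alpha+O(\eta u+\delta u^2).
\end{equation}

Take $y$ with $G^y=\widetilde G$. The left side of \eqref{eq:translate} is then at most its value at $-y_0$, which is $\gamma+\alpha+O(\eta^2)$. Quadratic growth gives $|y+y_0|^2\lesssim\eta u+\delta u^2$. Since $u\lesssim|y+y_0|+\eta$, we get $u^2\lesssim\eta u+\delta u^2$. For small $\delta$, this shows that $e\lesssim u\lesssim\eta$.
\end{proof}

We measure the progress of Algorithm~\ref{alg} by
\[
e_r:=\|G_r-G_*\|_\infty,\qquad h_r:=\max_k\operatorname{dist}(\theta_k,\Theta_r),\qquad\varepsilon_r:=\max\{e_r,h_r\}.
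\]
Note that $0\le\cF(G_r)-\gamma\le\varepsilon_r$. The following is our main result.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:sur} and~\ref{ass:min} hold. In each of the cases below there are $r_0$ and $\Gamma$, depending only on $H,\cG,\tau,a,\mu$ and $q$, such that every run of Algorithm~\ref{alg} or its exact-peak variant satisfies
\begin{equation}\label{eq:rate}
\varepsilon_r\le2^{-\rho^{\,r-r_0}}\qquad(r\ge r_0).
\end{equation}
\begin{enumerate}
\item[\bf(i)] In general, $\rho=1+4/(q\nu)>1$, where $q\ge2$ is any exponent for which \eqref{eq:growth} holds.
\item[\bf(ii)] If $\nu=1$ and $q=2$, then $\rho=3$, and $\varepsilon_{r+1}\le\Gamma\varepsilon_r^2$ for $r\ge r_0$.
\item[\bf(iii)] If $G_*$ is nondegenerate, then $\rho=2+\sqrt5$, and $\varepsilon_{r+1}\le\Gamma\varepsilon_r^3$ for $r\ge r_0$.
\end{enumerate}
For the exact-peak variant, the one-step bounds in (ii) and (iii) also hold with $e_r,e_{r+1}$ in place of $\varepsilon_r,\varepsilon_{r+1}$.
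\end{theorem}

\begin{proof}
Let $\bar\delta>0$ be small. By Lemma~\ref{lem:int}(i), there is $r_0$ with $\delta_r\le\bar\delta$ for all $r\ge r_0$. By Cauchy's estimates, Lemma~\ref{lem:pert} then applies with $\Delta=\Delta_r$ and $\widetilde G=G_r$. Denote the corresponding $t$ by $t_r$.

By Lemma~\ref{lem:peak}, a maximizer over $I_k$ of the function used in line 4 is a peak, after reflection into $[0,\pi]$ if necessary. Its height and the maximal height are both close to $\gamma$. Since $\tau<1$, it belongs to $\Theta_r$ when $\bar\delta$ is small. Hence
\begin{equation}\label{eq:ht}
h_r\le t_r\qquad(r\ge r_0).
\end{equation}

We first prove the one-step bounds. For each $k$, the list $Z_{r+1}$ contains a node within $h_r$ of $\theta_k$. By Lemma~\ref{lem:int}(ii), $\|\Delta_{r+1}\|\lesssim h_r^4$ on the complex disk $|\theta-\theta_k|\le h_r$. Thus $\eta_0\lesssim h_r^4$ and $\eta_1\lesssim h_r^3$ for $\Delta_{r+1}$; both vanish if $h_r=0$. Lemma~\ref{lem:pert} and \eqref{eq:ht} give $\varepsilon_{r+1}\lesssim h_r^2$ in case (ii), and $\varepsilon_{r+1}\lesssim h_r^3$ in case (iii). For the exact-peak variant with $\nu=1$, Lemma~\ref{lem:peak} and \eqref{eq:bern} give $h_r\lesssim e_r$, which proves the last assertion.

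To prove \eqref{eq:rate}, put $\beta_i:=(a/6)\,2^{-\rho^i}$. By \eqref{eq:ht}, it suffices to show that
\begin{equation}\label{eq:ind}
\max\{e_r,t_r\}\le\beta_i\qquad\text{for all }r\ge r_0+i.
\end{equation}
For $i=0$ and small $\bar\delta$, this follows from Lemma~\ref{lem:pert}(i). Suppose \eqref{eq:ind} holds for $0,\dots,i$, and let $r\ge r_0+i+1$. For each $k$ and each $j\le i$, iteration $r_0+j$ has contributed to $Z_r$ a node within $\beta_j$ of $\theta_k$. Every point of the disk $|\theta-\theta_k|\le2\beta_i$ lies within $3\beta_j$ of this node. On that disk, Lemma~\ref{lem:int}(ii) gives
\[
\|\Delta_r(\theta)\|\le\bar\delta\prod_{j=0}^i2^{-4\rho^j}\lesssim\bar\delta\,2^{-\sigma\rho^i},\qquad\sigma:=\frac{4\rho}{\rho-1}.
\]
We have $t_r\le\beta_i$ by the induction hypothesis. Cauchy's estimate on disks of radius $\beta_i$ therefore yields
\begin{equation}\label{eq:etas}
\eta_0(t_r)\lesssim\bar\delta\,2^{-\sigma\rho^i},\qquad\eta_1(t_r)\lesssim\bar\delta\,2^{-(\sigma-1)\rho^i}.
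\end{equation}

In cases (i) and (ii), $\sigma=q\nu\rho$, and $\sigma-1\ge\nu\rho$ because $q\ge2$. Lemma~\ref{lem:pert}(i) and \eqref{eq:etas} give
\[
e_r+t_r^\nu\lesssim\bar\delta^{1/q}\beta_{i+1}^\nu.
\]
In case (iii), $\rho^2=4\rho+1$, which means that $\sigma-1=\rho$. Lemma~\ref{lem:pert}(iii) and \eqref{eq:etas} give
\[
e_r+t_r\lesssim\bar\delta\,\beta_{i+1}.
\]
The implied constants do not depend on $i$, $r$ or $\bar\delta$. Hence one sufficiently small $\bar\delta$ gives \eqref{eq:ind} for $i+1$ in every step of the induction.
\end{proof}

We add three remarks on the scope of the theorem. First, an upper bound on the spectral abscissa of the reduced pencil is a closed semialgebraic constraint. The stability constraints of \cite{Men} can thus be built into $\cG$. Parts (i) and (ii), and part (iii) under condition (a), allow them to be active.

Second, a bound on third derivatives in the style of \cite{Men} is enough for the quadratic rate. Suppose the interpolants $H_r\in\cA$ are sufficiently $C^2$-close to $H$ and have uniformly bounded third derivatives on $\R$. Then Taylor's theorem gives $\eta\lesssim h_r^2$ for $\Delta_{r+1}$. By Lemma~\ref{lem:pert}(iii), $\varepsilon_{r+1}\lesssim\varepsilon_r^2$ at a nondegenerate minimizer.

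Third, for finite $n$ the subspaces eventually stop growing, so the content of the estimates lies in the uniformity of the constants. These do not depend on the run, and the estimates apply as soon as $\delta_r$ stays below $\bar\delta$. In Section~\ref{sec:opt} they are uniform over a class that contains systems of arbitrarily large order.

\section{Genericity of the Assumptions}\label{sec:gen}
We now show that part (iii) of Theorem~\ref{thm:main} is the typical case for SISO systems. The proof is a parametric transversality argument. Lower bounds on the number of active frequencies, like the one in it, are classical in complex rational approximation \cite{Gut}.

\begin{theorem}\label{thm:generic}
Let $m=p=1$ and $n\ge8\sr+13$. Fix $E,A,B$ as in Section~\ref{sec:intro}, with $(E^{-1}A,E^{-1}B)$ controllable. For almost every $(C,D)\in\R^{n+1}$, each local minimizer $G_*\in\cA$ of $\cF$ of degree exactly $\sr$ has the following properties. Its error has at least $\sr+1$ and at most $2\sr+2$ active frequencies. With $\cG$ a small closed coordinate ball about $G_*$, Assumption~\ref{ass:min} holds and $G_*$ is nondegenerate. Finally, $\cF$ is not differentiable at $G_*$.
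\end{theorem}

\begin{proof}
We use the notation of Section~\ref{sec:single}. Consider $K\le d+2$ distinct points $\theta_k$, each either fixed at $0$ or $\pi$, or free in $(0,\pi)$. There are finitely many such patterns. Add to \eqref{eq:level} the equations
\begin{equation}\label{eq:kkt}
\sum_k\lambda_k\phi_y(\theta_k,y)=0,\qquad\sum_k\lambda_k=1.
\end{equation}
This is a square system in $y$, $g$, $\lambda$ and the free $\theta_k$. Call a solution \emph{admissible} if $g>0$ and $\lambda\ge0$.

At an admissible solution, put $\cE_k:=(H-G^y)(\theta_k)\ne0$ and $J:=\{k:\lambda_k>0\}$. We have
\[
\phi_y(\theta_k,y)\xi=-\Re\big(\overline{\cE_k}\,\dot G[\xi](\theta_k)\big).
\]
The set $\{e^{\pm\ii\theta_k}:k\in J\}$ has at least $2\sr+2$ points. Otherwise (T) would give a tangent vector equal to $\cE_k$ at $\theta_k$ for all $k\in J$, contradicting \eqref{eq:kkt}. In particular, $K\ge\sr+1$.

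\emph{Step 1: the derivative with respect to $(C,D,\lambda)$ is onto.} By controllability, $H$ ranges over all real polynomials in $\zeta$ of degree at most $n$, divided by $\det M$. Since $n+1\ge4(d+2)+2$, Hermite interpolation lets us vary all the $H(\theta_k)$, all the $H'(\theta_k)$ and any one $H''(\theta_k)$ independently, subject only to symmetry at $0$ and $\pi$.

Suppose a covector annihilates the range of the derivative. Denote by $\alpha_k$, $\beta_k$, $\xi$, $\chi$ its components for the four groups of equations in \eqref{eq:level} and \eqref{eq:kkt}. Varying $H'(\theta_k)$ gives $\beta_k=0$. Varying $\lambda_k$ for $k\in J$ gives $\phi_y(\theta_k,y)\xi+\chi=0$. Summing these equations with the weights $\lambda_k$ shows that $\chi=0$. Hence $\overline{\cE_k}\dot G[\xi](\theta_k)$ has real part zero for $k\in J$.

Its imaginary part vanishes as well. This is automatic at $0$ and $\pi$. At a free point it follows by varying $H(\theta_k)$ in the direction $\ii\cE_k$, which leaves $\phi(\theta_k,y)$ unchanged to first order. Thus $\dot G[\xi]$ has at least $2\sr+2$ zeros on the circle, and $\xi=0$ by (T). Finally, varying $H(\theta_k)$ in the direction $\cE_k$ gives $\alpha_k=0$.

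The derivative remains onto if we append one equation $\phi_{\theta\theta}(\theta_k,y)=0$, since varying $H''(\theta_k)$ affects only this equation. The same holds if we append one equation $\lambda_k=0$, since then $k\notin J$ and the argument above does not vary $\lambda_k$.

\emph{Step 2: Sard's theorem.} Near the admissible solutions, the solution set in the joint space of $(C,D)$ and the unknowns is a manifold. Its dimension is $n+1$ for the square system and $n$ for the enlarged systems. Apply Sard's theorem to the projections onto $(C,D)$. For almost every $(C,D)$, all admissible solutions of the square system are nonsingular and satisfy $\lambda_k>0$ and $\phi_{\theta\theta}(\theta_k,y)\ne0$ for every $k$. We may also assume that $H$ has degree $n>\sr$.

\emph{Step 3: local minimizers.} At a local minimizer, zero lies in the convex hull of the gradients $\phi_y$ at the active frequencies. By Carath\'eodory's theorem, at most $d+1$ of these frequencies give an admissible solution. Any other active frequency could be appended with multiplier zero, which Step 2 excludes. Hence $K\le d+1$ counts all active frequencies, and $\nu=1$.

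The columns of the Jacobian that belong to $\lambda$ are independent. So the gradients $\phi_y(\theta_k,y)$ are affinely independent, which is the transversality condition. Since $K\ge2$, it also shows that $\cF$ is not differentiable at $G_*$.

Eliminating the free $\theta_k$ gives $\frac12\cF^2=\max_kf_k(y)$ locally, with analytic peak heights $f_k$. It turns our system into the optimality system of this finite minimax problem, and preserves nonsingularity. Hence the quadratic form $\sum_k\lambda_k\nabla^2f_k$ is nonsingular on the common kernel of the $\nabla f_k$. By the second order necessary condition it is positive semidefinite there, and so positive definite. As all multipliers are positive, this is the second order sufficient condition, which gives quadratic growth on a small ball \cite[Chapter 3]{BS}.
\end{proof}

\section{Optimality of the Order}\label{sec:opt}
We return to $\cB$ and $\cG^\circ$ from Lemma~\ref{lem:ex}, and put $\rho:=2+\sqrt5$. A \emph{sample} at $z\in[0,\pi]$ consists of the next four Taylor coefficients of $H$ at $z$ that are not yet known. A \emph{method with $N$ samples} receives the first $4N$ coefficients at $0$ and $\pi$ for free. It then takes samples at $z_1,\dots,z_N$ and returns $\widehat G\in\cG^\circ$. Each choice is a measurable function of the data received so far.

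The next result is in the spirit of the optimality theorem of Brent, Winograd and Wolfe for root-finding \cite{BWW}. It shows that the best worst-case order per sample on $\cB$ is $\rho^{1/(2\sr)}$.

\begin{theorem}\label{thm:opt}
There are $c,\Gamma>0$ such that the following hold for all large $N$.
\begin{enumerate}
\item[\bf(i)] Run Algorithm~\ref{alg} on $\cG^\circ$ with $\tau=1/2$ and empty $Z_0$, taking for $H_r$ any member of $\cB$ that matches the samples. For every $H\in\cB$, it finds with $N$ samples an iterate $\widehat G$ such that $\|\widehat G-G_*\|_\infty\le\exp(-c\rho^{N/(2\sr)})$.
\item[\bf(ii)] For every method with $N$ samples, there is an asymptotically stable system with $H\in\cB$ such that $\|\widehat G-G_*\|_\infty\ge\exp(-\Gamma N\rho^{N/(2\sr)})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:ex}(i), each iteration takes $d-1=2\sr$ samples in $(0,\pi)$ and one at each end. Assumption~\ref{ass:sur} holds with $a=1$ and $\mu$ equal to the diameter of $\cB$. Lemma~\ref{lem:ex} gives $q=\nu=1$, with constants in \eqref{eq:growth} and Lemma~\ref{lem:peak} that are uniform over $\cB$. Hence Theorem~\ref{thm:main}(iii) applies with a uniform $r_0$.

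(ii) We choose $H$ at random and show that, with positive probability, no sample is taken too close to an active frequency. Let
\[
H=H^\circ+e^{-b_0N}\sum_{l=0}^{16N+4d}\xi_l\,\zeta^l,
\]
with independent standard normal $\xi_l$. The only pole of $H$ is $s=-1$. Since $\|\zeta^l\|_{[1]}=e^l$, a large constant $b_0$ ensures $\Pr(H\in\cB)\ge3/4$. Extend the method arbitrarily to data that do not come from $\cB$. For $0\le j\le N$, put
\[
w_j:=(1-\zeta^2)^{4N}\prod_{i=1}^j(\zeta^2-2\zeta\cos z_i+1)^4,\qquad\mathcal D_j:=\{w_j\zeta^l:0\le l<4d\}.
\]
The members of $\mathcal D_j$ have coefficients of size $e^{O(N)}$. Adding a multiple of one of them to $H$ changes neither the free data nor the first $j$ samples. We write $\partial_L$ for the derivative with respect to $H$ in the direction $L$.

\emph{Step 1: an anticoncentration bound.} Let $\psi(H)$ be one of the coordinates of $y$, or one of the inner $\theta_k$, in Lemma~\ref{lem:ex}(iii). Let $L\in\mathcal D_j$, $v\in\R$ and $\epsilon,\epsilon'>0$ be determined by the first $j$ samples. Conditionally on these samples,
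\begin{equation}\label{eq:anti}
\Pr\big(H\in\cB,\ |\psi(H)-v|\le\epsilon,\ |\partial_L\psi(H)|\ge\epsilon'\big)\le e^{O(N)}\epsilon/\epsilon'.
\end{equation}
Indeed, by induction on $j$, the conditional law of $\xi$ is Gaussian, with covariance equal to the orthogonal projector onto the kernel of the observations. Condition further on the coefficients orthogonal to $L$. Then $H=\bar H+uL$ with $\bar H$ fixed, and $u$ has density at most $e^{O(N)}$.

In the variables $u,y,g,\tan(\theta_k/2)$, the $2d$ equations \eqref{eq:level} become polynomial of degree $O(N)$ after clearing nonzero denominators. Fix the value of $\psi$ and treat $u$ as an unknown in its place. By Cramer's rule, solutions with $\partial_L\psi\ne0$ are nonsingular. By B\'ezout's theorem, there are $O(N^{2d})$ of them. The change of variables formula now bounds the measure of the $u$ in the event \eqref{eq:anti} by $O(N^{2d})\epsilon/\epsilon'$, as required.

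\emph{Step 2: sensitivity of the solution.} For $H\in\cB$ and $0<k<d$, we claim that
\begin{equation}\label{eq:sens}
\max_{L\in\mathcal D_j}|\partial_Ly|\gtrsim|w_j(\theta_k)|,\qquad
\max_{L\in\mathcal D_j}|\partial_L\theta_k|\gtrsim|w_j(\theta_k)|+|w_j'(\theta_k)|.
\end{equation}
Let $L=w_jf$, where $f$ is a real polynomial in $\zeta$ of degree less than $4d$ with double zeros at all active frequencies other than $\theta_k$. By Hermite interpolation at $2d$ points of the circle, $f(\theta_k)$ and $f'(\theta_k)$ can be any numbers of modulus at most one, with uniformly bounded coefficients.

Differentiate \eqref{eq:level} in the direction $L$. In the first group of equations, only the $k$th has a nonzero right side, namely $-\Re(\overline\cE L)(\theta_k)$. Subtracting another equation of this group eliminates $\partial_Lg$ and gives the lower bound in
\[
|\Re(\overline\cE L)(\theta_k)|\lesssim|\partial_Ly|\lesssim|L(\theta_k)|.
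\]
The upper bound holds because the Jacobian is block triangular. The second group of equations then gives
\[
\phi_{\theta\theta}(\theta_k,y)\,\partial_L\theta_k=-\Re(\overline\cE L')(\theta_k)+O(|L(\theta_k)|).
\]
A suitable phase of $f(\theta_k)$ proves the first bound in \eqref{eq:sens}. The choice $f(\theta_k)=0$, $|f'(\theta_k)|=1$ with a suitable phase gives $|\partial_L\theta_k|\gtrsim|w_j(\theta_k)|$. The choice $|f(\theta_k)|=1$, $f'(\theta_k)=0$ with a suitable phase gives $|\partial_L\theta_k|\ge c|w_j'(\theta_k)|-O(|w_j(\theta_k)|)$. Together these prove the second bound.

\emph{Step 3: distances of the samples.} For $0<k<d$, let $J_k$ be the open interval of radius $\pi/(2d)$ about $k\pi/d$. The point $\theta_k$ stays uniformly away from its ends. With a large constant $b$ to be chosen, put $\beta_0:=1$ and $\beta_l:=\exp(-bN\rho^l)$ for $l\ge1$. Call the $l$th sample in $J_k$ \emph{close} if its distance $t_l$ from $\theta_k$ is less than $\beta_l$.

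Suppose that $i$ of the first $j$ samples lie in $J_k$ and that none of them is close. The definition of $w_j$ gives
\begin{equation}\label{eq:wlow}
|w_j(\theta_k)|\ge e^{-O(N)}\prod_{l=1}^it_l^4.
\end{equation}
We claim that, with a constant independent of $b$,
\begin{equation}\label{eq:wder}
|w_j(\theta_k)|+|w_j'(\theta_k)|\ge e^{-O(N)}\pi_i,\qquad\pi_i:=\beta_i^3\prod_{l<i}\beta_l^4.
\end{equation}
For $i=0$ this is \eqref{eq:wlow}. For $i\ge1$, logarithmic differentiation gives
\[
|w_j'(\theta_k)/w_j(\theta_k)|\ge4/t_i-b_1N/\beta_{i-1}
\]
with a constant $b_1$. If $t_i\le\beta_{i-1}/(b_1N)$, then $|w_j'(\theta_k)|\ge3|w_j(\theta_k)|/t_i$, and \eqref{eq:wder} follows from \eqref{eq:wlow}. Otherwise $t_i^4\ge(b_1N)^{-4}\beta_{i-1}^4\ge(b_1N)^{-4}\beta_i^3$, because $3\rho\ge4$. In this case \eqref{eq:wlow} alone gives \eqref{eq:wder}.

The identity $\rho^2=4\rho+1$ implies $\beta_{i+1}/\pi_i=e^{-bN(\rho+1)}$ for $i\ge1$, and $\beta_1/\pi_0=e^{-bN\rho}$. Now apply \eqref{eq:anti} with $\psi=\theta_k$, $v=z_{j+1}$ and $\epsilon=\beta_{i+1}$, for each $L\in\mathcal D_j$. Here $k$ is the index with $z_{j+1}\in J_k$, if there is one; both $k$ and $i$ are determined by the first $j$ samples. By \eqref{eq:sens} and \eqref{eq:wder}, the probability that $H\in\cB$ and sample $j+1$ is the first close one is at most $e^{O(N)-bN}$. Fix $b$ so large that these probabilities add up to at most $1/8$.

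\emph{Step 4: the error of the output.} One of the $2\sr$ intervals $J_k$ contains at most $N/(2\sr)$ samples. If $H\in\cB$ and no sample is close, then \eqref{eq:wlow} and \eqref{eq:sens} give
\[
\max_{L\in\mathcal D_N}|\partial_Ly|\ge\exp\big(-O(N\rho^{N/(2\sr)})\big).
\]
Let $\widehat y$ be the coordinates of $\widehat G$. Apply \eqref{eq:anti} to each coordinate of $y$ and each $L\in\mathcal D_N$. For large $\Gamma$, outside a further event of probability $1/8$, we obtain $|\widehat y-y|\ge\exp(-\Gamma N\rho^{N/(2\sr)})$. This bound and $H\in\cB$ hold together with probability at least $1/2$. Finally, $|\widehat y-y|\lesssim\|\widehat G-G_*\|_\infty$, since $y\mapsto G^y$ is an injective immersion on a compact ball. Increasing $\Gamma$ completes the proof.
\end{proof}

The lower bound concerns methods that see only samples of the transfer function. It says nothing about methods that also inspect state vectors, as \eqref{eq:minres} does, or that compute exact peaks of the full error.

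\section{Conclusion}
At a nonsmooth minimizer, interpolation at one maximizer per iteration can stall, even with the refinement step of \cite{Men}. Under Assumptions~\ref{ass:sur} and~\ref{ass:min}, interpolation at all high peaks gives R-superlinear convergence, and the R-order is at least $2+\sqrt5$ at nondegenerate minimizers. With the minimal residual projection, no hypothesis on the interpolants remains to be verified.

Several questions are left open. If the optimal transfer function is not isolated, or if its error has constant norm, we have only the linear bound of Lemma~\ref{lem:int}(i) on the objective. Our genericity and optimality results are restricted to SISO systems. We have not determined when the Petrov--Galerkin approximations satisfy Assumption~\ref{ass:sur}. Finally, our analysis assumes exact solutions of the small problems, and we report no numerical experiments. The effects of inexact minimization and of rounding errors remain to be studied.

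\end{document}
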